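# Doubling the Digits: Exact Solution of Robust MDPs and Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted robust Markov decision processes whose polyhedral uncertainty is coupled across actions, and possibly across stages through a budget of deviations. This class contains Shapley's stochastic games, and its optimal values are irrational in general. Known algorithms have bounds polynomial in the number of correct digits. We give an algorithm whose number of arithmetic operations is polynomial in the *logarithm* of the number of digits, with no nondegeneracy assumption. Consequently, comparing the optimal value exactly with a threshold is equivalent to PosSLP, the problem of testing the sign of an arithmetic circuit. The equivalence is polynomial-time when each state has boundedly many actions and constraints, and quasi-polynomial-time in general.

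## 1. Introduction

Robust Markov decision processes (MDPs) protect a policy against estimation errors by evaluating it under the worst parameters in an uncertainty set (Nilim & El Ghaoui, 2005; Iyengar, 2005). If Nature chooses the parameters of every state-action pair separately, the resulting policy can be very conservative. Two remedies preserve dynamic programming. Mannor, Mebel & Xu (2012) couple the *stages*: in their adaptive "Lightning Does not Strike Twice" (LDST) model, Nature may deviate only a bounded number of times. Wiesemann et al. (2013) couple the *actions* of a state, through s-rectangular sets.

Once actions are coupled, the decision maker benefits from randomizing, and the problem contains the stochastic games of Shapley (1953). Approximation is now well understood, since the recent algorithm for max-norm contractions is polynomial in $\log(1/\varepsilon)$ and $\log(1/(1-\gamma))$ (OpenAI, 2026; see also Asadi et al., 2026). Exact solution is a different matter. The value may differ from a given threshold by a doubly exponentially small amount, so exponentially many digits can be needed.

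Etessami & Yannakakis (2010) showed that the exact threshold problem for Shapley games is in PSPACE and is at least as hard as comparing sums of square roots. Suilen & Pérez (2026) give the PSPACE bound for s-rectangular polytopes. For reachability and limit-average games, Asadi & Chatterjee (2026) prove PosSLP-hardness and membership in $\exists\mathbb R\cap\text{co-}\exists\mathbb R$, and ask for tight bounds. Strongly polynomial algorithms at a fixed discount factor cover turn-based games and several state-action rectangular models (Hansen et al., 2013; Zhong & Ye, 2026). The threshold problem for robust MDPs is also the subject of the preprint arXiv:2612.22698, of which we have seen only excerpts. We know of no earlier reduction from discounted stochastic games *to* PosSLP.

In this paper we give such a reduction. It follows from an algorithm that reaches accuracy $\varepsilon$ in

$$m^{O(\log m)}\cdot\operatorname{poly}\Big(n,\ \log\tfrac1{1-\gamma},\ \log\log\tfrac1\varepsilon\Big)$$

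arithmetic operations. Here $n$ is the number of states, and $m$ bounds the number of constraints describing a player's choices at one state. The bound does not depend on the rewards, the transition probabilities or the coefficients of the uncertainty sets.

The algorithm is a form of Newton's method, which was proposed for stochastic games by Pollatschek & Avi-Itzhak (1969) and can fail to converge (van der Wal, 1978). Our main observation is that, as long as the *orders of magnitude* of the players' probabilities stay fixed, Newton's method slows down at only a few scales. A combinatorial search then finds orders of magnitude that can be kept fixed. The route from fast Newton convergence to a PosSLP upper bound was used for branching processes by Etessami et al. (2012).

Section 2 defines the model. Section 3 presents the algorithm, and Section 4 constructs the search that it uses. Section 5 derives the complexity of exact solution, and Section 6 concludes.

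## 2. Preliminaries

In this section we fix the model and state the two algorithmic results that we import.

**Definition 1.** *A* polyhedral game *has $n$ states and a discount factor $\gamma\in(0,1)$. At state $s$, the decision maker chooses $x\in X_s$ and Nature simultaneously chooses $y\in Y_s$. These sets are nonempty polytopes, each given by fewer than $m$ linear inequalities, where $m\ge2$. The reward $r_s(x,y)\in[0,1]$ and the distribution $P_s(\cdot|x,y)$ of the next state are affine in each argument. All data are rational.*

Put $\lambda=1-\gamma$ and define

$$F_s(v)=\max_{x\in X_s}\min_{y\in Y_s}\Big[\lambda r_s(x,y)+\gamma\sum_{s'}P_s(s'|x,y)v_{s'}\Big].$$

The operator $F$ is monotone and satisfies $F(v+c\mathbf 1)=F(v)+\gamma c\mathbf 1$. It is therefore a $\gamma$-contraction in the max norm. Its fixed point $v^*\in[0,1]^n$ is the optimal discounted reward multiplied by $\lambda$ (Shapley, 1953).

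The definition covers three models.

- **Shapley games.** Both polytopes are simplices.
- **Polyhedral s-rectangular MDPs.** Here $X_s$ is the simplex of randomized actions and $Y_s$ is the uncertainty set $\mathcal U_s$. The same equation holds when Nature fixes the parameters once and for all (Wiesemann et al., 2013).
- **Adaptive LDST with observed deviations and budget $D$.** The states are pairs $(s,d)$, where $0\le d\le D$ is the remaining budget and $D$ is written in unary. Suppose $\mathcal U_s$ is an affine image of a polytope $\{\xi:G\xi\le h\}$. For $d\ge1$, Nature chooses $(\theta,\xi)$ with $0\le\theta\le1$ and $G\xi\le\theta h$. It deviates with probability $\theta$, in which case it uses the parameter $\xi/\theta$ and spends one unit of budget. For $d=0$ it has no choice. Giving Nature one such choice per action recovers the original model, in which it sees the action first.

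We count additions, subtractions, multiplications, divisions and comparisons at unit cost. The numbers involved may be exponentially long.

**Fact 1** (OpenAI, 2026). *A rational linear program can be tested for feasibility and solved exactly with a number of operations polynomial in its numbers of variables and constraints.*

**Fact 2** (OpenAI, 2026; in this form a special case of Asadi et al., 2026, Theorem 2.5). *Let $L:\mathbb Z^n\to\{-1,1\}^n$. Call $(h,b)\in\{-1,1\}\times\mathbb Z^n$* consistent *if $L_i(u)=h$ whenever*

$$h(b_i-u_i)=\max_j h(b_j-u_j)\ge0.$$

*Given $R$, a deterministic algorithm with $\operatorname{poly}(n,\log R)$ time and queries to $L$ returns a vector $u$ such that $h(b_i-u_i)\le0$ for all $i$ and all consistent $(h,b)$ with $\|b\|_\infty\le R$.*

We describe strategies by their slacks. For each polytope $X$, discard the slacks that vanish identically, scale the others to have maximum 1, and add a coordinate $x_0=1$. This takes polynomially many linear programs. Then $X\subseteq[0,1]^N$ with $N\le m$, and:

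- **(P1)** Some $x^c\in X$ has all coordinates at least $1/m$. Indeed, average one maximizer for each coordinate.
- **(P2)** Every nonnegative $z\in\operatorname{span}X$ equals $z_0$ times a point of $X$. If $z_0>0$, then $z/z_0$ lies in the affine hull and has nonnegative slacks. If $z_0=0$, boundedness gives $z=0$.

Finally, define the residual

$$M_s^v(x,y)=\lambda r_s(x,y)+\gamma\sum_{s'}P_s(s'|x,y)v_{s'}-v_s .$$

It extends uniquely to a bilinear form on $\operatorname{span}X_s\times\operatorname{span}Y_s$. Write $M_s^*$ for $M_s^{v^*}$. The game $M_s^*$ has value zero, and on $X_s\times Y_s$,

$$|M_s^*|\le1,\qquad |M_s^v-M_s^*|\le2\|v-v^*\|_\infty.\tag{1}$$

## 3. Computing the Value

The following is our main result.

**Theorem 1.** *Let $\kappa\ge1$ be an integer and $\varepsilon=2^{-2^\kappa}$. For every polyhedral game, Algorithm 1 returns $v$ with $\|v-v^*\|_\infty\le\varepsilon$ in $m^{O(\log m)}\operatorname{poly}(n,\kappa,\log(1/\lambda))$ operations.*

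By the usual contraction argument, a stationary policy that attains the maxima in $F(v)$ is then $3\varepsilon/\lambda$-optimal.

We begin with the idea. A Newton step picks a pair of nearly optimal strategies at each state and evaluates the resulting Markov chain. If the current error is $\delta$, such a pair has residual $M_s^*(x,y)=O(\delta)$, which by itself gives no progress. However, the residual is much smaller unless $\delta$ is close to a singular value of $M_s^*$, measured in coordinates scaled to the size of $x$ and $y$. For a fixed scaling there are at most $m$ singular values. The task is thus to change the scaling rarely.

### 3.1. Newton Steps with a Fixed Scaling

A *scaling* is a positive vector $w$ with $w_0=1$. A strategy $x$ *fits* $w$ if $w/(2m)\le x\le2mw$.

**Lemma 1.** *Fix a state $s$ and scalings $w,w'$ for the two players. There is a set $\Sigma_s$ of at most $m$ positive numbers with the following property. For every $\delta>0$, suppose $x\in X_s$ fits $w$, $y\in Y_s$ fits $w'$, and*

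$$M_s^*(x,\cdot)\ge-5\delta\ \text{ on }Y_s,\qquad M_s^*(\cdot,y)\le5\delta\ \text{ on }X_s.$$

*Then, with an empty maximum read as zero,*

$$|M_s^*(x,y)|\le900m^4\max_{\sigma\in\Sigma_s}\min\{\sigma,\delta^2/\sigma\}.$$

*Proof.* Give $\operatorname{span}X_s$ the Euclidean norm $\|f\|^2=\sum_i(f_i/w_i)^2$, and give $\operatorname{span}Y_s$ the corresponding norm for $w'$. Take a singular value decomposition

$$M_s^*(f,g)=\sum_l\sigma_l\langle f,f_l\rangle\langle g,g_l\rangle$$

with $\sigma_l>0$, and let $\Sigma_s=\{\sigma_l\}$. This set does not depend on $x$, $y$ or $\delta$.

Let $g\in\operatorname{span}Y_s$ have norm at most $1/(2m)$. Then $|g_j|\le y_j$ for every $j$. By (P2), each of $y\pm g$ is a point of $Y_s$ multiplied by a number in $[0,2]$. Hence $M_s^*(x,y\pm g)\ge-10\delta$. Since $M_s^*(x,y)\le5\delta$, we obtain $|M_s^*(x,g)|\le15\delta$.

Taking $g=g_l/(2m)$ gives $\sigma_l|\langle x,f_l\rangle|\le30m\delta$. Also $\|x\|\le2m^{3/2}$. Therefore

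$$|\langle x,f_l\rangle|\le30m^{3/2}\min\{1,\delta/\sigma_l\}.$$

The same bound holds for $|\langle y,g_l\rangle|$ by symmetry. Multiplying and summing over at most $m$ terms proves the lemma. $\square$

The algorithm never computes these singular values. To absorb the constant in Lemma 1, it uses the following lemma, proved in Appendix A.

**Lemma 2.** *Given $v$, a number $\delta>0$ with $\|v-v^*\|_\infty\le\delta$, and an integer $k\ge1$, one can compute a vector within $2^{-k}\delta$ of $v^*$ in $\operatorname{poly}(n,m,k,\log(1/\lambda))$ operations.*

### 3.2. Choosing the Scaling

We choose scalings by playing an *exclusion game*. There is an unknown integer vector $b\in[-J,0]^N$. We propose vectors $u\in\mathbb Z^N$ one at a time. A *valid answer* to $u$ is an index $i$ with

$$b_i-u_i<\max_j(b_j-u_j).$$

The next theorem is proved in Section 4.

**Theorem 2.** *For $N,J\ge2$, there is a deterministic proposal rule that can receive at most $N^{O(\log N)}\log J$ valid answers, whatever $b$ is. Its total running time is $N^{O(\log N)}\operatorname{poly}(\log J)$, and its proposals have entries of magnitude $O(J\log N)$.*

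For $N=1$ there are no valid answers, and we simply propose $0$.

We run one copy of this rule for each state and each player. We describe the decision maker's copy, since Nature's is symmetric. Let $x^*$ be optimal in $M_s^*$, and put

$$x^\circ=(1-\varepsilon)x^*+\varepsilon x^c,\qquad b_i=\lfloor\log_2x_i^\circ\rfloor.\tag{2}$$

By (P1), we may take $J=2^\kappa+m$.

Suppose $\|v-v^*\|_\infty\le\delta$ and $\delta\ge\varepsilon$. By (1), $x^\circ$ belongs to the convex set

$$X_s(v,\delta)=\{x\in X_s:\ M_s^v(x,y)\ge-3\delta\text{ for all }y\in Y_s\}.$$

A proposal $u$ defines the scaling $w_i=2^{u_i-u_0}$, computed by repeated squaring. *Test $i$* asks for a point

$$x^{(i)}\in X_s(v,\delta)\quad\text{with}\quad x_j^{(i)}/w_j\le2x_i^{(i)}/w_i\ \text{ for all }j.\tag{3}$$

After dualizing the condition on $y$, this is a linear program. The resulting alternative is in the spirit of the rescaling method of Chubanov (2015).

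**Lemma 3.** *If test $i$ fails, then $i$ is a valid answer for the vector $b$ in (2). If all tests succeed, their solutions yield a point of $X_s(v,\delta)$ that fits $w$.*

*Proof.* If $i$ maximizes $b_i-u_i$, then $x^\circ$ satisfies (3), because $2^{b_j}\le x_j^\circ<2^{b_j+1}$. This proves the first claim.

If all tests succeed, then $x_0^{(i)}=1$ forces $x_i^{(i)}>0$. The vector $z=\sum_i(w_i/x_i^{(i)})x^{(i)}$ satisfies $w\le z\le2mw$, and so $1\le z_0\le2m$. Thus $z/z_0$ fits $w$. It is a convex combination of the points $x^{(i)}$. $\square$

---

**Algorithm 1** Newton's method with rarely changing scalings

**Input:** a polyhedral game and $\kappa$.

Set $v=0$ and $\delta=1$. Let $k$ be least with $2^k\ge3600m^4/\lambda^2$. Start the $2n$ copies of the proposal rule.

**While** $\delta>\varepsilon$:

1. Run all tests for the current proposals. If one fails, give its index to the corresponding copy, obtain a new proposal, and repeat this step.
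2. Let $(x_s,y_s)$ be the strategies from Lemma 3. Solve the linear system $M_s^{v'}(x_s,y_s)=0$, $s=1,\dots,n$, for $v'$.
3. Set $\delta'=\|F(v')-v'\|_\infty/\lambda$. If $\delta'=0$, **return** $v'$.
4. Apply Lemma 2 to $(v',\delta',k)$ to obtain the new $v$, and set $\delta=2^{-k}\delta'$.

**Return** $v$.

---

*Proof of Theorem 1.* Contraction gives

$$\|v'-v^*\|_\infty\le\delta'\le2\|v'-v^*\|_\infty/\lambda.\tag{4}$$

Hence $\|v-v^*\|_\infty\le\delta$ holds throughout, and the output is correct. By Lemma 3, each copy receives only valid answers for its fixed vector $b$. By Theorem 2, the proposals change at most $n\kappa\,m^{O(\log m)}$ times in total.

Consider a period during which no proposal changes. Let $\Sigma$ be the union of the sets $\Sigma_s$ for the current scalings, so that $|\Sigma|\le nm$. Let $P$ be the transition matrix of the strategies in Step 2. Then

$$\big((I-\gamma P)(v'-v^*)\big)_s=M_s^*(x_s,y_s),$$

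and hence $\|v'-v^*\|_\infty\le\max_s|M_s^*(x_s,y_s)|/\lambda$.

By (1), these strategies satisfy the hypotheses of Lemma 1. If $\Sigma$ is empty, the algorithm returns in Step 3. Otherwise, (4) and the choice of $k$ give

$$\delta_{\rm new}\le\tfrac12\max_{\sigma\in\Sigma}\min\{\sigma,\delta^2/\sigma\}.$$

With $t=\log_2(1/\delta)$ and $\mathcal T=\{\log_2(1/\sigma):\sigma\in\Sigma\}$, this reads

$$t_{\rm new}\ge t+1+\operatorname{dist}(t,\mathcal T).\tag{5}$$

Charge each iteration to a point $\tau\in\mathcal T$ nearest to $t$. At most one iteration charged to $\tau$ starts with $t<\tau$, since it carries $t$ past $\tau$. Each iteration charged to $\tau$ that starts with $t\ge\tau$ at least doubles $t-\tau+1$. The $j$-th of these therefore increases $t$ by at least $2^{j-1}$. As $0\le t<2^\kappa$ inside the loop, there are at most $\kappa+1$ of them.

A period thus has at most $nm(\kappa+2)$ iterations. By Fact 1 and Lemma 2, each round of tests and each execution of Steps 2–4 costs $\operatorname{poly}(n,m,\kappa,\log(1/\lambda))$ operations. The theorem follows. $\square$

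## 4. The Exclusion Game

This section proves Theorem 2. Fact 2 does not apply directly: it confines a vector between a lower and an upper target, and our answers supply no upper target. From the method behind Fact 2, as described by Asadi et al. (2026), we borrow the use of recursion with weighted experts that guess two coordinates and a pivot. The outer reweighting follows the idea of Clarkson (1995).

Call $b_i-u_i$ the *deficit* of $i$ at $u$. A valid answer names an index whose deficit is exceeded by at least one other. We amplify this to an index whose deficit is exceeded by at least $k$ others. For $k=N$ no such index exists, so the answers must run out.

### 4.1. Balancing the Experts

An *expert* $e$ has two distinct indices $i,j$ and integer guesses $c_{e,i},c_{e,j}$. For $q\in\mathbb Z^N$, put $d_{e,i}=c_{e,i}-q_i$ and

$$\psi_i(e,q)=\mathbf 1\{d_{e,i}\ge0\}\big(3\cdot\mathbf 1\{d_{e,i}\ge d_{e,j}\}-1\big).$$

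Define $d_{e,j}$ and $\psi_j$ symmetrically. For every other index $l$, set $d_{e,l}=-\infty$ and $\psi_l=0$. The expert is *active* at $q$ if $\max_l d_{e,l}>0$.

**Lemma 4.** *Given a rational distribution on a finite list of experts, $u\in\mathbb Z^N$, and a rational $\eta\in(0,1)$, one can find in polynomial time an integer vector $q\ge u$ such that:*

1. *$\mathbb E_e\,\psi_i(e,q)\ge\eta$ whenever $q_i>u_i$;*
2. *the probability that an expert is active at $q$ is at most $3N\eta$.*

*No entry of $q$ exceeds the largest of the entries of $u$ and the guesses.*

*Proof.* Let $\mu_i(q)=\Pr(d_{e,i}>0)$ and $\mu=\sum_i\mu_i\le2$. Start with $q=u$. While $\mu(q)>3N\eta$, replace $q$ by an integer minimizer $q'\ge q$ of

$$3\,\mathbb E_e\max\{0,\max_l d_{e,l}(q')\}+\sum_i(\mu_i(q)+\eta)q_i'.\tag{6}$$

With variables $z_e\ge0$ and constraints $z_e+q_i'\ge c_{e,i}$, this is a linear program. Its matrix is a bipartite incidence matrix, so it has an integer optimum that can be found in polynomial time. The positive linear term gives the stated bound on the entries.

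Raising all coordinates of $q'$ by one cannot improve (6). Hence $3\Pr(e\text{ active at }q')\le\mu(q)+N\eta$, and so

$$\mu(q')\le\tfrac23(\mu(q)+N\eta).$$

The loop ends after $O(1+\log(1/\eta))$ steps, and then the second claim holds.

If $q_i'>q_i$, lowering $q_i'$ by one cannot improve (6) either. By integrality, evaluating the $d$'s at $q'$,

$$3\Pr\big(d_{e,i}\ge\max\{0,\max_l d_{e,l}\}\big)\ge\mu_i(q)+\eta\ge\Pr(d_{e,i}\ge0)+\eta.$$

Thus $\mathbb E_e\psi_i\ge\eta$ immediately after the last increase of coordinate $i$. Later increases of other coordinates cannot decrease $\psi_i$. $\square$

### 4.2. Amplifying the Answers

Fix a finite pool $\mathcal E$ of tuples $e=(\ell,i,j,a_i,a_j)$ with $i\ne j$. The index $\ell$ is the *pivot*, and $a_i,a_j$ are integer guesses for $b_i-b_\ell$ and $b_j-b_\ell$. Set

$$\Lambda=\lceil\log_2|\mathcal E|\rceil+1,\qquad R=N^2\Lambda+1,\qquad\eta=1/(3NR).$$

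The procedure $\mathrm{Exclude}(1,u)$ proposes $u$ and returns the answer. For $k\ge2$, $\mathrm{Exclude}(k,u)$ turns each tuple into an expert with guesses $u_\ell+a_i$ and $u_\ell+a_j$. It gives each expert weight 1 and repeats the following *round*.

1. Obtain $q\ge u$ from Lemma 4, using the normalized weights.
2. Let $i=\mathrm{Exclude}(k',q)$, where $k'=\lceil2(k-1)/3\rceil$.
3. If $q_i>u_i$, multiply each weight by $1-\eta\psi_i(e,q)/8$. Call this a *correction*.
4. If $q_i=u_i$, record a *vote* for $i$ and double the weights of the experts active at $q$.

After $R$ votes, the call returns an index with the most votes. If there are more than $16\Lambda/\eta^2$ corrections, the whole recursion aborts. Since $1\le k'\le2k/3$, a run of $\mathrm{Exclude}(N,0)$ has at most

$$T=(N\Lambda)^{O(\log N)}\tag{7}$$

rounds over all levels.

Call the pool *faithful* in a run if, for each $(\ell,i,j)$ with $i\ne j$, it contains a tuple that imitates the true tuple $(\ell,i,j,b_i-b_\ell,b_j-b_\ell)$. This means that in every round the two tuples give the same signs, in $\{-,0,+\}$, to $d_{e,i}$, $d_{e,j}$ and $d_{e,i}-d_{e,j}$.

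**Lemma 5.** *Suppose that all answers are valid and the pool is faithful. Then no call aborts. Moreover, if $\mathrm{Exclude}(k,u)$ returns $i$, then at least $k$ indices have a strictly larger deficit at $u$ than $i$.*

*Proof.* We use induction on $k$. The case $k=1$ is validity.

Let $B$ consist of $k$ indices with the largest deficits at $u$, and let $\ell\in B$ have the smallest deficit among them. Put

$$d_i(q)=b_i-q_i-(b_\ell-u_\ell).$$

For $q\ge u$, every index with $d_i(q)>0$ belongs to $B$.

For each ordered pair of distinct indices in $B$, take an expert that imitates the true tuple with pivot $\ell$. Call these the *reference experts*. Their updates are determined by the numbers $d_i(q)$. Let $\Phi$ be the average natural logarithm of their normalized weights. Initially $\Phi=-\ln|\mathcal E|$, and always $\Phi\le0$.

*Corrections.* Let $i$ be the index returned in Step 2. We claim that the average of $\psi_i$ over the reference experts is at most zero. It is zero if $i\notin B$ or $d_i(q)<0$. Otherwise, by induction, at least $k'$ indices $j$ have $d_j(q)>d_i(q)\ge0$, and they all lie in $B$. Hence

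$$\sum_{j\in B\setminus\{i\}}\big(3\cdot\mathbf 1\{d_i\ge d_j\}-1\big)\le2(k-1)-3k'\le0,$$

which proves the claim.

Now use $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, together with $|\psi_i|\le2$. The average logarithm of the unnormalized reference weights falls by at most $\eta^2/16$. By Lemma 4, the total weight is multiplied by at most $1-\eta^2/8$. Thus $\Phi$ increases by at least $\eta^2/16$.

*Votes.* The total weight is multiplied by at most $1+3N\eta=1+1/R$. Over all votes, normalization therefore lowers $\Phi$ by at most 1. Call a vote *doubtful* if $d_j(q)>0$ for some $j$. Such a vote doubles at least a fraction $2/k$ of the reference weights, which raises their average logarithm by at least $1/N$.

At all times we therefore have

$$\frac{\eta^2}{16}\,\#\{\text{corrections}\}+\frac1N\,\#\{\text{doubtful votes}\}\le\Lambda.$$

So the call does not abort, and at most $N\Lambda$ votes are doubtful.

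The returned index $i$ has more than $N\Lambda$ votes, so one of them is not doubtful. In that round $q_i=u_i$ and $d_j(q)\le0$ for all $j$. By induction, some $d_j(q)$ exceeds $d_i(q)$. Hence $d_i(u)=d_i(q)<0$, and all $k$ indices in $B$ have a larger deficit at $u$ than $i$. $\square$

### 4.3. Building the Pool

*Proof of Theorem 2.* For each ordered pair $i\ne j$, maintain weights $\omega_{ij}$ on the integers in $[-J,J]$, initially all equal to 1. The rule works in epochs, with an integer parameter $Q$.

At the start of an epoch, partition $[-J,J]$ for each pair into at most $2Q+1$ integer intervals. Each interval must be a singleton or carry at most a fraction $1/Q$ of the weight. A greedy scan achieves this, since any two consecutive intervals then carry more than $1/Q$.

For each $(\ell,i,j)$ with $i\ne j$, consider the integer pairs $(a_i,a_j)$ with $a_i,a_j,a_i-a_j\in[-J,J]$. Classify them by the intervals containing $a_i$, $a_j$ and $a_i-a_j$ in the partitions for $(i,\ell)$, $(j,\ell)$ and $(i,j)$, respectively. If $\ell=i$, require $a_i=0$ instead, and similarly if $\ell=j$. Put one representative of each nonempty class in $\mathcal E$. Then $|\mathcal E|\le N^3(2Q+1)^3$.

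By (7), we can choose $Q=2^{O(\log^2N)}$ so that $Q\ge12N^2T$. This is possible because $T$ depends on $Q$ only through $\log Q$.

Run $\mathrm{Exclude}(N,0)$. In every round, with its vectors $u$ and $q$, and for every pair $i\ne j$, *mark* the non-singleton intervals that contain $q_i-u_j$ or $q_i-q_j$. When the run returns or aborts, double the weights on the marked intervals and start a new epoch.

Suppose that, in a completed epoch, no true difference $b_i-b_j$ lies in a marked interval for its pair. Then the representative of each true tuple agrees with that tuple in all the relevant comparisons, so the pool is faithful. By Lemma 5, the run returns an index whose deficit is exceeded by $N$ others. This is impossible.

Hence every completed epoch doubles the weight of some true difference. The total weight for each pair grows by a factor of at most $1+2T/Q$. Consequently,

$$\sum_{i\ne j}\ln\frac{\omega_{ij}(b_i-b_j)}{\sum_a\omega_{ij}(a)}$$

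increases by at least $\ln2-2N^2T/Q>1/2$. It starts above $-N^2\ln(2J+1)$ and is never positive. So there are $O(N^2\log J)$ epochs, each with at most $T$ proposals.

The weights $\omega_{ij}$ are stored as piecewise constant functions, each of which gains $O(T)$ pieces per epoch. Each round costs $\operatorname{poly}(|\mathcal E|,\log J)$. Finally, each level of recursion raises the largest coordinate by at most $J$, which bounds the proposals. $\square$

## 5. Computational Complexity

We now turn to exact solution.

**Decision Problem.** *Given a polyhedral game, a rational initial distribution $\alpha$ and a rational number $\beta$, is $\alpha^\top v^*\ge\beta$?*

All numbers, including $\gamma$, are written in binary, and $I$ denotes the input length.

PosSLP asks whether a circuit over $+,-,\times$ with input 1 computes a positive integer. Polynomial time with a PosSLP oracle captures polynomial-time computation with unit-cost rational arithmetic, and PosSLP lies in the counting hierarchy (Allender et al., 2009).

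**Theorem 3.** *The decision problem can be solved in time $m^{O(\log m)}\operatorname{poly}(I)$ with a PosSLP oracle. For unrestricted $m$, it also belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and hence to the counting hierarchy.*

*Proof.* The equation $v=F(v)$ holds exactly when, at every state, each player can guarantee zero in $M_s^v$. By linear programming duality, this is an existential system of quadratic constraints of polynomial size. Therefore $z=\alpha^\top v^*-\beta$ is the unique real number satisfying an existential formula of polynomial size and degree two.

Quantifier elimination (Basu et al., 2006, Chapter 14) turns such a formula into a quantifier-free formula whose univariate integer polynomials have degrees and coefficient lengths at most $2^{\operatorname{poly}(I)}$. Since the formula defines a single point, $z$ is a root of one of these polynomials that is not identically zero. Cauchy's root bound then shows that

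$$z=0\quad\text{or}\quad|z|>2\varepsilon,\qquad\varepsilon=2^{-2^\kappa},$$

for a fixed polynomial $\kappa=\operatorname{poly}(I)$. Run Algorithm 1 and accept exactly when $\alpha^\top v-\beta\ge-\varepsilon$.

Since $\log(1/\lambda)=O(I)$, Theorem 1 bounds the number of operations as required. Store each rational number as a pair of division-free circuits. Each arithmetic operation adds a constant number of gates, and each comparison takes a constant number of oracle calls.

For the second claim, guess the vectors $b$ in (2), which have polynomially many bits, and use them as permanent proposals. Discard the computation if a test fails. The correct guess passes all tests, because every index maximizes $b_i-u_i=0$. Every computation that is not discarded returns a correct approximation within $nm(\kappa+2)$ iterations. This certifies both answers. $\square$

The oracle is needed even for very simple uncertainty sets. Related hardness results are due to Etessami & Yannakakis (2010) and Asadi & Chatterjee (2026). We claim no priority for the following version, which is proved in Appendix B.

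**Theorem 4.** *For every fixed rational $\gamma\in(0,1)$, the decision problem is PosSLP-hard for s-rectangular MDPs with two actions in which each $\mathcal U_s$ is a line segment. The same holds for Shapley games with two actions per player, and for adaptive LDST with simultaneous moves, two actions and line segments.*

**Corollary 1.** *For every fixed $m\ge3$, the decision problem is polynomial-time Turing equivalent to PosSLP. The equivalence persists for $m\le2^{O(\sqrt{\log I})}$. For unrestricted $m$, it holds under quasi-polynomial-time Turing reductions.*

## 6. Conclusion

Polyhedral robust MDPs and Shapley games can be solved to exponentially many digits with polynomially many arithmetic operations, up to a factor $m^{O(\log m)}$ in the local dimension. Up to that factor, exact comparison of their values is as hard as testing the sign of an arithmetic circuit, and no harder.

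Two gaps remain. For unrestricted $m$ our bound is only quasi-polynomial; a polynomial rule for the exclusion game would remove this loss. The dependence on $\log(1/(1-\gamma))$ also leaves undiscounted games open, since they can require a discount factor doubly exponentially close to one.

## Appendix A. Proof of Lemma 2

Put $\zeta=2^{-k}\delta/2$ and $g=\lambda\zeta$. For $u\in\mathbb Z^n$ and $z=v+gu$, let $L_i(u)$ be the sign of $F_i(z)-z_i$, with ties resolved as $+1$. Fact 1 lets us evaluate $L$.

Let $b^-=\lfloor(v^*-v-\zeta\mathbf 1)/g\rfloor$ and $v^-=v+gb^-$. Then

$$v^*-(\zeta+g)\mathbf 1\le v^-\le v^*-\zeta\mathbf 1.$$

Since $\gamma(\zeta+g)<\zeta$, we have $F(v^-)>v^-$ in every coordinate.

Suppose $c=v_i^--z_i=\max_j(v_j^--z_j)\ge0$. Then $z\ge v^--c\mathbf 1$, and so

$$F_i(z)\ge F_i(v^-)-\gamma c>v_i^--c=z_i.$$

Thus $(1,b^-)$ is consistent. Symmetrically, $(-1,b^+)$ is consistent for $b^+=\lceil(v^*-v+\zeta\mathbf 1)/g\rceil$.

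Both vectors have norm $O(2^k/\lambda)$. Fact 2 returns $u$ with $b^-\le u\le b^+$, and then

$$\|v+gu-v^*\|_\infty\le\zeta+g\le2^{-k}\delta.\qquad\square$$

## Appendix B. Proof of Theorem 4

We first use rewards in $[-1,1]$. Start with absorbing states of reward, and hence of value, $-1$, $0$ and $1$. All other states have reward zero. Along with each new state we build a mirror state with the opposite value.

Suppose states of values $f$ and $g$ are available. Moving to either with probability one half gives value $\gamma(f+g)/2$. Using their mirrors gives the opposite value.

For a product, let the decision maker choose $a\in\{-1,1\}$ and Nature choose $b\in\{-1,1\}$. Move uniformly to one of three states with values $ab$, $af$ and $bg$. If the mixed actions have means $\bar a$ and $\bar b$, the payoff is

$$\tfrac\gamma3\big[(\bar a+g)(\bar b+f)-fg\big].$$

The choices $\bar a=-g$ and $\bar b=-f$ show that the value is $-\gamma fg/3$. Replacing $g$ by $-g$ gives $\gamma fg/3$.

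Represent each integer in the input circuit as a ratio $f/d$ of state values with $d>0$, starting from $1/1$. For multiplication, apply the product construction to the numerators and to the denominators. For addition, build the numerator $\frac{\gamma^2}6(fd'+f'd)$ and the denominator $\frac{\gamma^2}6(dd'+0)$. Subtraction uses the mirror states. Each gate needs a constant number of new states.

The output $Z$ is positive exactly when the numerator representing $Z-1$ is nonnegative. Start the process at that state, replace each reward $r$ by $(1+r)/2$, and take $\beta=1/2$.

This is a Shapley game, and Nature's mixtures at each state form a line segment. For LDST, declare one endpoint of each segment nominal and let $D$ be the number of states. Apart from the absorbing states the graph is acyclic, so the budget never restricts Nature. $\square$
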